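\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ind}[1]{\boldsymbol{1}_{#1}}

\begin{document}

\title{Hub-Based Platoon Formation Beyond Two Hubs: Hardness of Optimal Release Policies and an Additive Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a corridor of hubs where trucks wait in order to leave as platoons. Every hub observes only its own arrivals and maximizes its own reward. Johansson \emph{et al.} proved that threshold policies are optimal at a hub with independent arrivals and at the hub that follows it, and treated later hubs by approximations without guarantees. For their piecewise-linear reward, we treat all hubs. We first show that threshold policies remain optimal under arbitrarily dependent arrivals. We then show that exact tractability ends at the second hub: at the third, computing the optimal threshold is \#P-hard, and optimality can require a number of memory bits linear in the horizon. Our main result is an approximation scheme for corridors of any length with independent entries and deterministic travel times. A randomized algorithm computes threshold policies for all hubs such that, in expectation, no hub can gain more than $\varepsilon\bar b$ per truck by changing its policy, where $\bar b$ is the largest benefit per follower truck. Each hub uses $O(\varepsilon^{-2}\log(1/\varepsilon))$ bits of memory, whatever the number of hubs, the horizon and the traffic. The expected running time is $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ times a fixed polynomial in the size of the explicitly listed input. Finally, we show that $\Omega(\varepsilon^{-1/7})$ bits are necessary in some corridors.
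\end{abstract}

\section{Introduction}

\subsection{Motivation}

\IEEEPARstart{A}{truck} that follows closely behind another saves fuel, so it can pay to wait at a hub for company. The right time to leave depends on the arrivals still to come. Along a highway with several hubs, many of these arrivals are platoons formed upstream. They are dependent over time even when trucks enter the highway independently, and every hub adds a further layer of dependence. This raises the question of how much computation and memory a hub far down the highway needs in order to decide well.

\subsection{Related work}

Release rules for one hub with independent, identically distributed arrivals were derived in \cite{Johansson2020,Adler2020}, and deadlines were added in \cite{Gomides2025}. The closest work is that of Johansson, Nekouei, Sun, Johansson and M{\aa}rtensson \cite{Source}, whose model we use. Their Theorem~1 gives an optimal threshold policy when the arrivals at a hub are independent. Their Theorem~2 does so when the preceding hub has independent arrivals and acts optimally. In that case the threshold depends on the time since the last platoon arrived. In general these theorems cover only the first two hubs of a corridor. For later hubs, \cite{Source} replaces dependent arrivals by independent ones and evaluates the outcome by simulation.

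With the piecewise-linear reward of \cite{Source}, a hub is a clearing system with the same costs as in the TCP acknowledgment problem \cite{Dooly2001}. Threshold rules for such systems go back to \cite{Ross1969,Deb1973}, and Markovian input is treated in \cite{He2020}. General approximation methods for dependent processes need assumptions that a corridor does not supply. The optimal stopping algorithm of \cite{Goldberg2018} samples the future conditionally on an arbitrary history, and the finite-window policies of \cite{Kara2022} rely on filter stability. We need neither.

We borrow several ideas. Recovering a count of subset products from nearby values of a piecewise-linear function was used in \cite{Bhattacharyya2023} to show that the total variation distance between product distributions is \#P-hard. Randomly shifted blocks come from the shifting technique \cite{Hochbaum1985}, and were used for batching at one server with lookahead in \cite{Christou2026}. Our memory lower bounds end with standard arguments from one-way communication complexity \cite{Kushilevitz1997}.

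\subsection{Contributions}

As in the theorems of \cite{Source}, each hub maximizes its own reward given the upstream policies. For the piecewise-linear reward, we obtain the following results.

\begin{itemize}
\item A threshold policy is optimal at every hub, with no assumption on the dependence between arrivals (Theorem~\ref{Th:structure}). This step is a short extension of the known arguments.

\item At the third hub, behind two optimal hubs, computing the threshold is \#P-hard. Optimality there can require $\Omega(T)$ bits of memory over a horizon $T$, whereas $O(\log T)$ bits suffice at the second hub (Theorem~\ref{Th:hard}).

\item For independent entries and deterministic travel times, all hubs can simultaneously be made optimal up to an expected additive error of $\varepsilon\bar b$ per truck, where $\bar b$ is the largest benefit per follower. The computation takes expected polynomial time for fixed $\varepsilon$, and the memory of a hub depends only on $\varepsilon$ (Theorem~\ref{Th:scheme}). The approximations of \cite{Source} can lose a constant fraction of $\bar b$ per truck at the third hub.

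\item The number of bits needed for such a guarantee grows at least polynomially in $1/\varepsilon$ in the worst case (Theorem~\ref{Th:memory}).
\end{itemize}

\subsection{Outline}

Section~\ref{Sec:model} describes the model. Section~\ref{Sec:exact} treats optimal policies, and Section~\ref{Sec:block} gives the approximation scheme and the memory lower bound. Section~\ref{Sec:conclusion} lists what remains open. The proofs are in the appendices.

\section{System model}\label{Sec:model}

The hubs are numbered $1,\dots,H$ in the direction of travel. Travel times are deterministic. We shift the clock of each hub by its travel time from hub~$1$, so a platoon that leaves hub $h-1$ at step $t$ reaches hub $h$ at step $t$. The steps are $0,\dots,T$.

At step $t$, $X_t^h$ trucks enter the corridor at hub $h$. These variables are independent over $t$ and $h$ and have finite means. Hub $h$ releases $U_t^h$ trucks as one platoon. Each truck released by hub $h-1$ independently exits before hub $h$ with probability $l^h$. The number that continue is $\Theta_t^h$, and $\Theta_t^1=0$. With $A_t^h=X_t^h+\Theta_t^h$, the number of trucks at hub $h$ obeys
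\begin{equation}\label{Eq:dynamics}
N_0^h=A_0^h,\qquad N_{t+1}^h=N_t^h-U_t^h+A_{t+1}^h .
\end{equation}
Realizations are written in lower case. A policy $\mu^h$ chooses $u_t^h\in\{0,\dots,n_t^h\}$ from the history $(x_s^h,\theta_s^h)_{s\le t}$, and must choose $u_T^h=n_T^h$. The reward per step is $R^h(n_t^h,u_t^h)$. Except in the first part of Theorem~\ref{Th:structure}, it is
\begin{equation}\label{Eq:reward}
R^h(n,u)=b^h\max(0,u-1)-c(n-u),
\end{equation}
where $b^h>0$ is the benefit per follower and $c>0$ is the waiting cost. We write $\bar b=\max_h b^h$.

Let $J^h(\mu^1,\dots,\mu^h)=\E[\sum_t R^h(N_t^h,U_t^h)]$. The \emph{optimality gap} of hub $h$ is
\begin{equation*}
\gap^h=\max_{\nu}J^h(\mu^1,\dots,\mu^{h-1},\nu)-J^h(\mu^1,\dots,\mu^h),
\end{equation*}
where $\nu$ ranges over all policies. A policy is optimal if its gap is zero. We compare the gap with $\Lambda^h=\E[\sum_t A_t^h]$, the expected number of trucks that visit hub $h$. This number does not depend on the policies. The total reward under \eqref{Eq:reward} equals $b^h\sum_t A_t^h$ minus the \emph{loss}
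\begin{equation}\label{Eq:loss}
\sum_{t=0}^T\Big(b^h\ind{U_t^h>0}+c(N_t^h-U_t^h)\Big),
\end{equation}
so a hub may equivalently minimize its expected loss.

A policy \emph{uses $\beta$ bits of memory} if $u_t$ is a function of $(t,n_t,y_t)$, where $y_t=f_t(y_{t-1},n_t,x_t,\theta_t)$ takes at most $2^\beta$ values and $y_{-1}$ is fixed. In statements about running time, all data are rational, and each $X_t^h$ is given by listing the probabilities of $0,1,\dots,\bar x$ for some finite $\bar x$.

\begin{remark}
In \cite{Source} all hubs stop at the same physical time, while here they stop at the same local step. Theorem~\ref{Th:structure} covers both conventions. For the reward \eqref{Eq:reward}, they lead to the same optimal decisions if no trucks enter during a final period as long as the travel time through the corridor, since no hub keeps trucks once nothing more can arrive.
\end{remark}

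\section{Decentralized release policy:\\ exact approach}\label{Sec:exact}

In this section, we find the optimal policy of an arbitrary hub, and then show that it is hard to compute at the third hub.

\subsection{Structure under dependent arrivals}

Fix a hub and omit its index. Let $\E_t$ and $\Pr_t$ denote conditioning on its history up to step $t$. The value function, which depends on that history, satisfies $V_T(n)=R(n,n)$ and
\begin{equation}\label{Eq:bellman}
V_t(n)=\max_{0\le u\le n}R(n,u)+\E_t[V_{t+1}(n-u+A_{t+1})].
\end{equation}
For the reward \eqref{Eq:reward}, define $\phi_T(n)=b\ind{n>0}$ and, for $t<T$,
\begin{equation}\label{Eq:recursion}
\begin{aligned}
g_t(n)&=cn+\E_t[\phi_{t+1}(n+A_{t+1})-\phi_{t+1}(A_{t+1})],\\
\phi_t(n)&=\min\{b,g_t(n)\}.
\end{aligned}
\end{equation}
The quantity $g_t(n)$ is the additional loss caused by keeping $n$ trucks, whereas releasing them costs $b$.

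\begin{theorem}\label{Th:structure}
Consider a hub whose arrivals have finite means and an arbitrary joint distribution that its decisions do not affect. If $R$ is jointly convex and the expectations in \eqref{Eq:bellman} are finite, then for every history:
\begin{itemize}
\item $V_t(n)$ is convex in $n$.
\item One of the decisions $0$ and $n_t$ is optimal.
\end{itemize}
For the reward \eqref{Eq:reward}, an optimal decision at $t<T$ is
\begin{equation}\label{Eq:threshold}
u_t^*=\begin{cases}n_t&\text{if }n_t\ge\rho_t,\\0&\text{if }n_t<\rho_t,\end{cases}
\end{equation}
where $\rho_t=\min\{n\ge1:g_t(n)\ge b\}\le\lceil b/c\rceil$. At hub $h$ of a corridor with any fixed upstream policies, $\rho_t^h$ depends on the history only through $\theta_0^h,\dots,\theta_t^h$.
\end{theorem}

\begin{proof}
See Appendix~\ref{App:structure}.
\end{proof}

With independent arrivals, \eqref{Eq:recursion} does not depend on the history, which gives \cite[Theorem~1]{Source}. At the next hub, an arriving platoon reveals that the preceding hub is empty. The conditional expectations then depend only on the time $w_t$ since the last platoon, which gives \cite[Theorem~2]{Source}.

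\subsection{Complexity at the third hub}

For the first two hubs, dynamic programming (DP) has polynomially many states $(t,n_t,w_t)$, and its transition probabilities are rational numbers of polynomial length. It therefore runs in polynomial time, and the resulting policies use $O(\log T)$ bits. A platoon arriving at the third hub reveals that hub~$2$ is empty, but it need not reveal the state of hub~$1$. The next theorem shows the consequences.

\begin{theorem}\label{Th:hard}
Consider corridors with three hubs, the reward \eqref{Eq:reward}, $c=1$ and no exits, in which hubs $1$ and $2$ follow \eqref{Eq:threshold}.
\begin{itemize}
\item Computing $\rho_0^3$ for a given $\theta_0^3$ is \#P-hard under polynomial-time Turing reductions. This holds even if the benefits and the number of trucks are polynomial in $T$.
\item For every $r\ge1$, there is such a corridor with $T=8r+3$ in which every optimal policy of hub $3$ uses at least $r$ bits of memory.
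\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{App:hard}.
\end{proof}

Thus the threshold form in \cite[Theorem~2]{Source} extends to all hubs, but its small state variable does not. At the third hub, any replacement for $w_t$ must sometimes take exponentially many values.

\begin{remark}
Ignoring the dependence can be costly. Take $T=1$, $c=1$, $(b^1,b^2,b^3)=(3,1,3)$ and no exits. Let $X_0^1$ be uniform on $\{1,2\}$ and $X_1^1$ uniform on $\{0,1\}$, with no other entries. At step $0$, hub $1$ has threshold $2$ and hub $2$ has threshold $1$. When two trucks reach hub $3$ at step $0$, we have $g_0(2)=2+3/2>3$, so they should leave. Both approximations of \cite{Source}, even with exact marginal distributions, use the value $2+3/4<3$ and keep them. The resulting gap is $1/4=\bar b\Lambda^3/24$.
\end{remark}

\section{Decentralized release policy:\\ block approach}\label{Sec:block}

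In this section, we design the policies of all hubs together. The hubs empty at common local steps, which makes the arrivals in different blocks of time exactly independent at every hub. Each hub is then optimized against the policies actually used upstream, so errors do not add up along the corridor.

\subsection{Approximation scheme}

Let $0<\varepsilon\le1/2$. We assume $\bar b>c$, since otherwise releasing at every step is optimal at all hubs by Theorem~\ref{Th:structure}. Set
\begin{equation*}
k=\lceil4/\varepsilon\rceil,\qquad d=\lceil\bar b/(ck)\rceil,\qquad M=k^3,
\end{equation*}
and choose an offset $\sigma\in\{0,\dots,k^2d-1\}$. Step $t$ is a \emph{slot} if $t\equiv\sigma\pmod d$, and a \emph{block end} if $t\equiv\sigma\pmod{k^2d}$. Step $T$ also counts as a slot and a block end. The block ends divide the horizon into blocks with at most $k^2$ slots each.

Consider a block with slots $s_1<\dots<s_J$. The \emph{record} $y_j$ of a hub at slot $s_j$ is the list $(\theta_{s_1},\dots,\theta_{s_j})$, in which every entry whose running sum exceeds $M$ is replaced by the symbol $*$. For each $j$ there are at most $Q=(M+2)^{k^2}$ records.

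A \emph{block policy} releases trucks only at slots, and then all of them or none. It empties the hub at every block end, and at every slot where $n>M$ or the record contains $*$.

Given a distribution $P$ of the complete record $Y_J$, we obtain a block policy by DP. Set $\psi_j(n,y)=b\ind{n>0}$ if $j=J$, if $n>M$, if $y$ contains $*$, or if $P(Y_j=y)=0$. Otherwise, set
\begin{equation}\label{Eq:blockDP}
\begin{aligned}
\psi_j(n,y)=\min\Big\{b,\ &c(s_{j+1}-s_j)n\\
&+\E_P\big[\psi_{j+1}(n+\tilde A,Y_{j+1})\\
&\quad-\psi_{j+1}(\tilde A,Y_{j+1})\,\big|\,Y_j=y\big]\Big\}.
\end{aligned}
\end{equation}
Here $\tilde A$ is the last entry of $Y_{j+1}$, with $*$ read as $M+1$, plus the independent number of trucks that enter at the hub during $(s_j,s_{j+1}]$. The threshold at slot $s_j$ is the least $n\ge1$ with $\psi_j(n,y_j)=b$. Between slots it is infinite.

Algorithm~\ref{Alg} estimates $P$ hub by hub from simulated episodes, as the algorithms of \cite{Source} do for marginal distributions. It conditions on the presence of a truck so that the error stays proportional to the traffic, however light.

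\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Corridor data and accuracy $\varepsilon$}
\Output{Policies $\mu^1,\dots,\mu^H$}
\BlankLine
Draw $\sigma$ uniformly from $\{0,\dots,k^2d-1\}$\;
\For{$h=1,\dots,H$}{
\ForEach{block}{
Compute the probability $p$ of the event $\mathcal V$ that some truck enters upstream of $h$ during the block and reaches $h$\;
If $p>0$, simulate $\mu^1,\dots,\mu^{h-1}$ over the block in $k^{12}Q$ new independent episodes, conditioned on $\mathcal V$\;
Let $\hat P$ put weight $p$ on the empirical distribution of the complete record of hub $h$, and weight $1-p$ on the zero record\;
Compute the thresholds of $\mu^h$ in the block from \eqref{Eq:blockDP} with $\hat P$\;
}}
\caption{Block policies for a corridor}\label{Alg}
\end{algorithm}

\begin{theorem}\label{Th:scheme}
Consider any corridor as in Section~\ref{Sec:model} with the reward \eqref{Eq:reward}, and let $0<\varepsilon\le1/2$. Algorithm~\ref{Alg} has the following properties.
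\begin{itemize}
\item Each $\mu^h$ is a threshold policy. Its threshold depends only on the step and the current record, so it uses $O(\varepsilon^{-2}\log(1/\varepsilon))$ bits of memory.
\item For every $h$, in expectation over the random choices of the algorithm,
\begin{equation*}
\E[\gap^h]\le\varepsilon\,\bar b\,\Lambda^h .
\end{equation*}
\item The expected running time is $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ times a fixed polynomial in the input size.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{App:scheme}.
\end{proof}

The gap is measured against all policies, including those that know the offset, remember the entire history and release at any step. The bounds on memory and on relative error $\E[\gap^h]/(\bar b\Lambda^h)$ do not involve $H$, $T$, $\bar b/c$, the exit probabilities or the entry distributions. All randomness is used in advance, and the hubs exchange no messages during operation.

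\subsection{Necessary memory}

The threshold tables of Algorithm~\ref{Alg} can have size exponential in a power of $1/\varepsilon$. The next theorem shows that this many memory states are needed, for a smaller power, however the upstream policies are designed.

\begin{theorem}\label{Th:memory}
There is a constant $\alpha>0$ with the following property. For every $m\ge1$, there is a corridor with $m+1$ hubs and the reward \eqref{Eq:reward} such that, for any policies with
\begin{equation*}
\sum_h\gap^h\le\alpha m^{-7}\,\bar b\sum_h\Lambda^h,
\end{equation*}
the last hub uses at least $m$ bits of memory.
\end{theorem}

\begin{proof}
See Appendix~\ref{App:memory}.
\end{proof}

Any algorithm with the guarantee of Theorem~\ref{Th:scheme} has an output with $\sum_h\gap^h\le\varepsilon\bar b\sum_h\Lambda^h$. Hence the worst-case memory needed for that guarantee lies between $\Omega(\varepsilon^{-1/7})$ and $O(\varepsilon^{-2}\log(1/\varepsilon))$ bits per hub.

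\section{Conclusion and future work}\label{Sec:conclusion}

For the piecewise-linear reward, threshold policies are optimal at every hub of a corridor. They can be computed in polynomial time at the first two hubs and are \#P-hard to compute at the third. With independent entries and deterministic travel times, allowing any fixed additive error per truck makes corridors of every length tractable with bounded memory.

The constants of the scheme are far too large for direct use, and we have not tested smaller values numerically. We have not determined the exponent of $1/\varepsilon$ in the memory, nor whether a multiplicative guarantee is possible. Our results concern the separate objectives of the hubs. Maximizing their sum, as also posed in \cite{Source}, is not addressed, and neither is an extension of the scheme to random travel times.

\appendices

\section{Proof of Theorem \ref{Th:structure}}\label{App:structure}

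There are countably many histories, and we consider those of positive probability. The first part follows the induction of \cite{Source}, applied to each history. Allow real $n$ and $u$ in \eqref{Eq:bellman}, and let $G_t(n,u)$ be the expression maximized there. The function $V_T$ is convex. If $V_{t+1}$ is convex for every history, then $G_t$ is jointly convex, because the conditional distribution of the next observation does not depend on $(n,u)$. Thus $V_t(n)=\max\{G_t(n,0),G_t(n,n)\}$, which is convex. Both endpoints are feasible integer decisions when $n$ is an integer.

For the reward \eqref{Eq:reward}, let $W_t(n)$ be the least expected loss from step $t$ on, given the history and $N_t=n$. We claim that
\begin{equation}\label{Eq:W}
W_t(n)=W_t(0)+\phi_t(n)
\end{equation}
and that $\phi_t$ is nondecreasing. This is clear at $T$. Suppose it holds at $t+1$. Then $g_t(0)=0$ and $g_t(n+1)-g_t(n)\ge c$. Since $W_t(0)=\E_t[W_{t+1}(A_{t+1})]$, releasing $u$ trucks and continuing optimally has expected loss
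\begin{equation}\label{Eq:Q}
W_t(0)+b\ind{u>0}+g_t(n-u).
\end{equation}
The minimum over $u$ is $W_t(0)+\min\{b,g_t(n)\}$, which proves the claim. Releasing all trucks attains it if $g_t(n)\ge b$, and releasing none attains it otherwise. As $g_t$ is increasing and $g_t(n)\ge cn$, we obtain \eqref{Eq:threshold} and $\rho_t\le\lceil b/c\rceil$.

In a corridor, the variables $X_t^h$ are independent of each other and of the process $\Theta^h$. Backward induction in \eqref{Eq:recursion} then shows that $g_t$ depends on the history only through $\theta_0^h,\dots,\theta_t^h$. \hfill$\qedsymbol$

The remaining proofs use the following facts. For $t<T$, call $e_t(n,u)=b\ind{u>0}+g_t(n-u)-\phi_t(n)\ge0$ the \emph{excess} of the decision $u$.

\begin{lemma}\label{Lem:facts}
For the reward \eqref{Eq:reward} and any arrival process:
\begin{enumerate}
\item[(a)] $g_t(n)\ge cn$, and
\[g_t(n)\le cn(T-t)+b\Pr\nolimits_t(A_{t+1}=\dots=A_T=0).\]
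\item[(b)] The gap of a policy is $\E[\sum_{t<T}e_t(N_t,U_t)]$. Every decision with $0<u<n$ has excess at least $c$.
\item[(c)] Suppose two arrival distributions are at total variation distance at most $\eta$, and the loss is always at most $C$ under both. Then the expected loss of any policy, and hence the least expected loss, differs between them by at most $C\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The lower bound in (a) was shown above. For the upper bound, follow the optimal policy of an empty hub, and attach the $n$ kept trucks to its first platoon. If nothing more arrives, release them at $T$. For (b), \eqref{Eq:W} and \eqref{Eq:Q} show that the loss at step $t$ equals $e_t(N_t,U_t)+W_t(N_t)-\E_t[W_{t+1}(N_{t+1})]$. Sum over $t$ and take expectations. If $0<u<n$, then $e_t(n,u)\ge g_t(n-u)\ge c$. Part (c) holds because the loss of a fixed policy is a function of the arrivals with values in $[0,C]$.
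\end{proof}

\section{Proof of Theorem \ref{Th:hard}}\label{App:hard}

We let hub $1$ store a random bit $Z$. Hub $2$ knows the bit, and its optimal decisions give hub $3$ many noisy observations of it.

\subsection{The first two hubs}

The parameters are an integer $m\ge1$ and rational numbers $\gamma_1,\dots,\gamma_m>1$, $\lambda>0$ and $\delta>0$. Put
\[T=4m+3,\quad K=4mT,\quad t_i=4i-2,\quad\delta_i=4^i\delta\]
for $i=1,\dots,m$, and assume $\Delta=\sum_i\delta_i\le1/10$. Round $i$ consists of the steps $t_i,\dots,t_i+3$. Entries not listed below are zero.

\emph{Hub 1} has $b^1=K$. Let $Z\in\{0,1\}$ with $\Pr(Z=0)=\lambda/(1+\lambda)$. At step $0$, $K$ trucks enter if $Z=0$, and one truck enters if $Z=1$. At step $T$, one truck enters with probability $1/2$. At step $t_i+1$, a \emph{rare batch} of $\rho^1_{t_i+1}-1$ trucks enters with probability $\delta_i$. These sizes are well defined, and computable backward in polynomial time, because $\rho_t^1$ depends only on the entry distributions after $t$.

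Lemma~\ref{Lem:facts}(a) gives $g_t(1)\le T+K/2<K$, so $2\le\rho_t^1\le K$ for $t<T$. Thus hub $1$ releases $K(1-Z)$ trucks at step $0$. It keeps $Z$ trucks until the first rare batch or until $T$. Every platoon it releases before $T$ has at least two trucks.

\emph{Hub 2} has $b^2=2$. The variable $X_0^2$ is uniform on $\{K,2K\}$. The variables $\xi_i=X^2_{t_i}$ and $\xi_i'=X^2_{t_i+1}$ take values in $\{0,1\}$, with
\[\Pr(\xi_i=0)=1/\gamma_i,\qquad\Pr(\xi_i'=0)=1/(2-\delta_i).\]

\begin{lemma}\label{Lem:hub2}
If no rare batch occurs, hub $2$ releases $X_0^2+K(1-Z)$ trucks at step $0$ and $Z+X_T^1$ trucks at step $T$. At the steps $(t_i,t_i+1)$, it releases $(\xi_i,\xi_i')$ if $Z=0$, and $(0,\xi_i+\xi_i')$ if $Z=1$. It releases nothing at other steps.
\end{lemma}

\begin{proof}
At hub $2$ we have $\phi_t(n)=2$ for $n\ge2$ and $\phi_t(1)\ge1$. The hub empties at step $0$ and learns $Z$ from $\theta_0^2$. Call a history at step $t$ \emph{quiet} if $\theta_1^2=\dots=\theta_t^2=0$. Let $\kappa_t(Z)$ be the probability that $\Theta_{t+1}^2>0$ given a quiet history. Without rare batches the history is quiet through step $T-1$, so $\kappa_t(Z)\le\Delta\le1/10$ for $t\le T-2$.

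No truck enters at hub $2$ at step $t_i+2$ or $t_i+3$. On quiet histories, \eqref{Eq:recursion} therefore gives $g_{t_i+2}(1)\ge1.9$, and then $g_{t_i+1}(1)\ge1+0.9\cdot1.9>2$. So the hub empties at $t_i+1$, and $\phi_{t_i+1}(1)=2$. An upstream platoon has at least two trucks. Hence, after a quiet history at $t_i$, we have $\phi_{t_i+1}(A_{t_i+1})=2$ whenever $A_{t_i+1}>0$, and
\begin{equation}\label{Eq:hub2}
g_{t_i}(1)=1+\frac{2(1-\kappa_{t_i}(Z))}{2-\delta_i}.
\end{equation}

If $Z=1$, the first rare batch brings hub $1$ exactly to its threshold, so $\kappa_{t_i}(1)=\delta_i$. If $Z=0$ and no rare batch occurs before round $i$, hub $1$ stays below its threshold from step $1$ through step $t_i+1$. So $\kappa_{t_i}(0)\le\sum_{j<i}\delta_j<\delta_i/3$. By \eqref{Eq:hub2}, hub $2$ releases a single truck at $t_i$ if $Z=0$, and keeps it if $Z=1$.
\end{proof}

From now on we condition on $\Theta_0^3=2K$. This event has probability $1/2$ and is independent of $Z$ and of all later entries. Define the \emph{ideal distribution} of $\Theta^3$ by the formulas of Lemma~\ref{Lem:hub2}, with each $\xi_i'$ uniform on $\{0,1\}$. Its total variation distance from the true distribution is at most $2\Delta$, since $|1/(2-\delta_i)-1/2|\le\delta_i$.

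Let $o$ be the sequence of arrivals at hub $3$ during the $m$ rounds, $|o|\le2m$ their total, and $P_z(o)$ the ideal probability of $o$ given $Z=z$. In round $i$, only the outcomes $(0,0)$ and $(0,1)$ are possible under both values of $Z$. The first has probability $1/(2\gamma_i)$ under both. The second has probability $1/(2\gamma_i)$ if $Z=0$, and $1/2$ if $Z=1$. For $S\subseteq\{1,\dots,m\}$, let $o_S$ have the outcome $(0,1)$ in the rounds in $S$ and $(0,0)$ in the others. Then $|o_S|=|S|$ and
\begin{equation}\label{Eq:likelihood}
P_0(o_S)=\omega,\qquad P_1(o_S)=\omega\gamma_S,
\end{equation}
where $\omega=\prod_i(2\gamma_i)^{-1}$ and $\gamma_S=\prod_{i\in S}\gamma_i$. For all other $o$, $P_0(o)P_1(o)=0$. Finally, under the ideal distribution,
\begin{equation}\label{Eq:posterior}
\Pr(\Theta_T^3=0\mid o)=\frac{\pi(o)}2,\quad
\pi(o)=\frac{\lambda P_0(o)}{\lambda P_0(o)+P_1(o)}.
\end{equation}

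\subsection{Hardness}

Counting the perfect matchings of a bipartite graph is \#P-complete \cite{Valiant1979}. Take such a graph with $2q$ vertices and $m\ge q\ge1$ edges, and set $b=b^3=2K(T-1)$. Assign to the vertices the first $2q$ primes larger than $b$. These are polynomially bounded and can be found by trial division. Let $\Gamma$ be their product, and let $\gamma_i$ be the product of the two primes of edge $i$. Then $\gamma_S=\Gamma$ if and only if $S$ is a perfect matching.

At hub $3$, let $b$ trucks enter at step $1$ with probability $\eta$, and let $b/2+1$ trucks enter at step $T-1$ with certainty. Put $\Phi=\phi_1(2K)$, which does not depend on $\eta$. Let $\Phi^\circ$ be the same quantity under the ideal distribution.

\emph{Step 1: a formula for $\Phi^\circ$.} Work under the ideal distribution, with $a\in\{0,2K\}$ trucks at hub $3$ at step $1$. An arrival at $T-1$ is certain. So Lemma~\ref{Lem:facts}(a) gives $g_1(a)\le b$, and
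\[g_t(n)\le(2K+2m)(T-2)\le b\]
for $2\le t\le T-2$ and $n\le2K+2m$. It is therefore optimal to keep all trucks until step $T-1$. The hub then has $b/2+v$ trucks, where $v=1+a+|o|$ and $0<v<b/2$. By \eqref{Eq:recursion} and \eqref{Eq:posterior},
\[\phi_{T-1}(b/2+v)=b-\big(b/2-v-b\pi(o)/2\big)^+,\]
where $z^+=\max(0,z)$. The expectation of this expression is $b-F_a(\lambda)/(1+\lambda)$, with
\begin{equation}\label{Eq:F}
F_a(\lambda)=\sum_o\big((b/2-v)P_1(o)-\lambda vP_0(o)\big)^+ .
\end{equation}
The $2K$ additional trucks wait for $T-2$ steps, at a cost of $b-2K$. With $D=F_0-F_{2K}$, equation \eqref{Eq:W} gives
\begin{equation}\label{Eq:Phi}
\Phi^\circ=b-2K+\frac{D(\lambda)}{1+\lambda}.
\end{equation}
Moreover $\Phi^\circ\in[b-2K,b]$, since $\phi_{T-1}$ is nondecreasing and $\phi_1\le b$.

\emph{Step 2: thresholds determine $D$.} Under the true distribution, $\Theta_1^3=0$ and $\phi_1(b)=\phi_1(b+2K)=b$. Thus
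\[g_0(2K)=2K+(1-\eta)\Phi.\]
For rational $z\in[b-2K,b]$, choose $1-\eta=(b-2K)/z$. Then $\rho_0^3\le2K$ if and only if $\Phi\ge z$. By bisection, $j$ threshold computations determine $\max\{\Phi,b-2K\}$ within $2K\cdot2^{-j}$.

The loss of hub $3$ is bounded by some $C$ polynomial in $m$. By \eqref{Eq:W} and Lemma~\ref{Lem:facts}(c), $|\Phi-\Phi^\circ|\le4C\Delta$. The value $\Phi^\circ$ does not depend on $\delta$, which we may take exponentially small. By \eqref{Eq:Phi}, we can thus compute $D(\lambda)$ within any $\zeta>0$. The number and size of the queries are polynomial in $m$, $\log(1/\zeta)$ and the length of $\lambda$.

\emph{Step 3: $D$ determines the count.} For $\lambda>0$, the terms of \eqref{Eq:F} with $P_0(o)P_1(o)=0$ are constant. By \eqref{Eq:likelihood}, the term of $o_S$ has one breakpoint, at $\gamma_S(b/2-v)/v$, where its slope increases by $\omega v$. This breakpoint equals
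\[\lambda^*=\Gamma\,\frac{b/2-q-1}{q+1}>1\]
if and only if $\gamma_S(b/2-v)(q+1)=\Gamma(b/2-q-1)v$. All prime factors of $\gamma_S$ and $\Gamma$ exceed $b$, and the other four factors are positive integers below $b$. So equality holds exactly when $\gamma_S=\Gamma$ and $v=q+1$. This means that $S$ is a perfect matching and $a=0$.

All breakpoints, and $\lambda^*$, are fractions with denominators below $b$. So every other breakpoint is more than $s=b^{-2}$ away from $\lambda^*$. It follows that the number of perfect matchings is
\[\frac{D(\lambda^*+s)-2D(\lambda^*)+D(\lambda^*-s)}{s\,\omega\,(q+1)}.\]
Step 2 with $\zeta=s\omega/10$ determines this integer. All numbers involved have polynomial length, which proves the first statement.

\subsection{Memory}

Use the same first two hubs, now with $m=2r$, $\lambda=2\cdot4^{2^r-1}$, and $\gamma_i=\gamma_{r+i}=4^{2^{i-1}}$ for $i\le r$. Let $b^3=4/3$, and let the only entry at hub $3$ be one truck at step $T-1$. Identify $S$ with the pair $j,j'\in\{0,\dots,2^r-1\}$ whose binary digits indicate its first and last $r$ rounds. Then $\gamma_S=4^{j+j'}$.

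Consider the histories $o_S$. By \eqref{Eq:recursion}, for $n\ge1$,
\begin{align*}
g_{t_i+1}(n)&\ge1+\Pr\nolimits_{t_i+1}(A_{t_i+2}=0),\\
g_{T-1}(1)&=1+\tfrac43\Pr\nolimits_{T-1}(A_T=0).
\end{align*}
Under the ideal distribution, the first right-hand side is $2$. The second is $1+2\pi(o_S)/3$. It is strictly above $4/3$ if $j+j'\le2^r-1$, and strictly below $4/3$ otherwise. These finitely many histories have positive ideal probability. So, for small enough $\delta$, they have positive true probability and the strict comparisons with $4/3$ still hold.

By Lemma~\ref{Lem:facts}(b), on these histories every optimal policy empties the hub at each step $t_i+1$. It releases the single truck at $T-1$ if and only if $j+j'\le2^r-1$. Suppose $j_1<j_2$ led to the same memory state at step $t_r+1$. Continuing both with $j'=2^r-1-j_1$ would give the same decision at $T-1$, a contradiction. So there are at least $2^r$ memory states. \hfill$\qedsymbol$

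\section{Proof of Theorem \ref{Th:scheme}}\label{App:scheme}

A record can be updated step by step and has at most $Q$ values, with $\log_2Q=O(k^2\log k)$. This gives the first statement.

For the second, fix $h$, the offset and the computed policies of hubs $1,\dots,h-1$, and write $b=b^h$. We may draw the last hub that each truck will visit at the moment it enters. The upstream hubs empty at every block end and use only observations from the current block. This has three consequences.
\begin{enumerate}
\item[(i)] A truck that visits hub $h$ arrives there in the block in which it entered, and not before its entry step.
\item[(ii)] The arrivals at hub $h$ in different blocks are independent, since they are functions of disjoint sets of independent variables.
\item[(iii)] Upstream platoons arrive only at slots.
\end{enumerate}

\emph{Step 1: some block policy is nearly optimal.} Take the optimal policy \eqref{Eq:threshold} of hub $h$. On each sample path it determines a set of clearing steps, including $T$, at which the hub is emptied. We change this set three times. Each change can be carried out causally, by simulating the previous policy on the observed arrivals.

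First, add the block ends one at a time. Suppose a new clearing step $\tau<T$ finds $n\ge1$ trucks, and let $\tau'$ be the next clearing step. The loss changes by
\[b-cn(\tau'-\tau)-b\ind{\text{no arrival in }(\tau,\tau']}.\]
This is at most $b$. It is at most zero if nothing arrives in $(\tau,\tau+kd]$. Indeed, either $\tau'\le\tau+kd$ and the last term cancels the first, or $c(\tau'-\tau)>ckd\ge b$. If $n=0$, the loss does not change.

By (i), a truck arriving in $(\tau,\tau+kd]$ also entered the corridor in that interval. So the total increase is at most $bB_\sigma$, where $B_\sigma$ counts the trucks that visit hub $h$ and enter during the $kd$ steps after a block end. Entry steps and routes are independent of the choices of the algorithm. A given step lies in such an interval for at most a fraction $1/k$ of the offsets. Hence, averaging also over $\sigma$, we have $\E[B_\sigma]\le\Lambda^h/k$.

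Second, move each clearing step to the first slot at or after it, having first dropped those at which the hub is empty. The number of platoons does not increase, and the hub is still empty after every block end. Each truck is delayed by at most $d-1$ steps, which costs at most $\bar b/k$.

Third, add the releases that a block policy must make when $n>M$ or the record contains $*$. Each adds at most $b$ to the loss. They occur only in blocks with more than $k^3$ arrivals, at most $k^2$ times per block. This costs at most $b/k$ per truck.

Thus, on average over the choices of the algorithm, the best block policy has a gap of at most $3\bar b\Lambda^h/k$.

\emph{Step 2: the recursion finds the best block policy.} Two parts of the loss in a block are the same for all block policies. One is the waiting of each truck until the first slot at or after its arrival. The other is the cost of releases at slots whose record contains $*$: the first such slot has an arrival, and the hub is emptied at all of them.

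Let $L$ be the rest of the loss in the block. Each slot $s_j$ whose record has no $*$ contributes either $b$ for a release, or $c(s_{j+1}-s_j)n$ for keeping $n\le M$ trucks. An empty hub contributes nothing. Since $\bar b>c$ and $k\ge2$, we have $cd\le\bar b$. Therefore
\begin{equation}\label{Eq:range}
0\le L\le k^2\cdot\bar bM=\bar bk^5 .
\end{equation}

Let $P$ be the true distribution of the complete record. Entries at hub $h$ are independent of the record. By (ii) and (iii), given the whole history at a slot with no $*$, the distribution of the remaining record and entries depends only on the current record. Backward induction as in \eqref{Eq:W} and \eqref{Eq:Q} then shows that $\psi_j(n,y)$ is the additional optimal loss caused by $n$ trucks. At a first $*$ the difference in \eqref{Eq:blockDP} is zero, as it should be. The same induction shows that $\psi_j$ is nondecreasing in $n$, so its threshold describes an optimal decision.

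Hence the thresholds computed from $P$ minimize the expectation of $L$ over all block policies. In the same way, those computed from $\hat P$ minimize $\E_{\hat P}[L]$ over the block policies that depend only on $(j,n,y_j)$.

\emph{Step 3: the sampling error.} Outside $\mathcal V$ the record is zero. Let $p_y=\Pr(Y_J=y\mid\mathcal V)$. The empirical frequency of $y$ has variance at most $p_y/(k^{12}Q)$. By the Cauchy--Schwarz inequality,
\[\E\|\hat P-P\|_1\le p\sum_y\sqrt{\frac{p_y}{k^{12}Q}}\le\frac p{k^6}.\]
For a block policy that depends only on $(j,n,y_j)$, $L$ is a function of the complete record and the independent entries at hub $h$. So \eqref{Eq:range} gives
\[|\E_{\hat P}[L]-\E_P[L]|\le\tfrac12\bar bk^5\|\hat P-P\|_1.\]
Apply this to the minimizers for $\hat P$ and for $P$. In expectation, the computed policy loses at most $\bar bp/k$ more in this block than the best block policy.

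The probability $p$ is at most the expected number of trucks that visit hub $h$ in the block. Summing over the blocks and adding Step 1 gives
\[\E[\gap^h]\le4\bar b\Lambda^h/k\le\varepsilon\bar b\Lambda^h.\]

\emph{Step 4: the running time.} For each hub $i<h$ and step $t$ of the block, consider the event that one of the $X_t^i$ trucks reaches hub $h$. These events are independent, their probabilities are computable in polynomial time, and their union is $\mathcal V$. This gives $p$.

To sample conditionally on $\mathcal V$, order the pairs $(i,t)$ and draw the first pair whose event occurs. Then draw the trucks and routes of earlier pairs conditionally on non-occurrence, those of that pair conditionally on occurrence, and the rest freely. Within a pair, the number of trucks and then their routes can be drawn one at a time from explicit conditional probabilities. So an episode takes expected polynomial time.

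There are at most $H(T+1)$ pairs of a hub and a block. Each needs $k^{12}Q$ episodes and a DP with at most $k^2(M+2)Q$ states, since all values $n>M$ can be merged. The DP has at most $k^2$ stages, so its numbers have length polynomial in $Q$ and the input size. As $Q=2^{O(k^2\log k)}$, the third statement follows. \hfill$\qedsymbol$

\section{Proof of Theorem \ref{Th:memory}}\label{App:memory}

The first $m$ hubs will show the last hub $m$ random bits and then repeat them in reverse order. Let $c=1$, $T=4m$, $K=2T+2$ and $\tau_i=4m+2-3i$ for $i=1,\dots,m$. There are no exits. Let $Z_1,\dots,Z_m$ be independent uniform bits.

Hub $i\le m$ has $b^i=K-1$. At step $i$, $K$ trucks enter there if $Z_i=0$, and two trucks enter if $Z_i=1$. At step $\tau_i$, $K$ more trucks enter. Consider two rules for hub $i$: release all trucks when $n\ge K$, and release none when $n=2$ and $t<\tau_i$.

Whatever the upstream policies are, Lemma~\ref{Lem:facts}(a) gives $g_t(n)\ge b^i+1$ in the first case and $g_t(2)\le2T=b^i-1$ in the second. So breaking a rule has excess at least $1$. By Lemma~\ref{Lem:facts}(b), all $m$ hubs follow the rules except with probability at most
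\[\eta=\sum_{i\le m}\gap^i.\]
The intervals $[i,\tau_i]$ are strictly nested. If the rules are followed, induction on $i$ shows that hub $i$ receives upstream platoons only outside its interval. These have at least $K$ trucks and are forwarded at once. The last hub then receives $K(1-Z_i)$ trucks at step $i$ and $K+2Z_i$ trucks at step $\tau_i$, for each $i$. Call these the \emph{ideal arrivals}.

The last hub has benefit $2K$. At step $m$ and at each step $\tau_i+1$, $2K+1$ trucks enter there. At each step $\tau_i-1$, $K+1$ trucks enter. Under the ideal arrivals, the history at step $m$ determines all the bits. Equation \eqref{Eq:recursion} gives $\phi_{\tau_i}(n)=\min\{2K,n\}$, and then
\begin{align*}
g_{\tau_i-1}(K+1)&=(K+1)+2K-(K+2Z_i)\\&=2K+1-2Z_i .
\end{align*}

Fix the policy of the last hub. Call a bit vector \emph{good} if the total excess on its ideal arrivals is below $1$. On a good vector, the hub empties at step $m$ and at each step $\tau_i+1$. So it has exactly $K+1$ trucks at step $\tau_i-1$. It releases all of them if $Z_i=0$, and none if $Z_i=1$.

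Two different good vectors cannot give the same memory state at step $m$. To see this, let $i$ be the largest index at which they differ. Their arrivals agree from step $m+1$ through step $\tau_i-1$, so equal memory states would give equal decisions at $\tau_i-1$. Thus, with at most $m-1$ bits, at most half of the vectors are good. By Lemma~\ref{Lem:facts}(b), the gap under the ideal arrivals is then at least $1/2$.

There are $O(m^2)$ trucks in total, so the loss of the last hub is bounded by some $C=O(m^3)$ with $C\ge1$. Lemma~\ref{Lem:facts}(c) gives $\gap^{m+1}\ge1/2-2C\eta$ under the actual arrivals. Hence
\[\sum_h\gap^h=\eta+\gap^{m+1}\ge\frac1{4C}=\Omega(m^{-3}).\]
Since $\bar b\sum_h\Lambda^h=O(m^4)$, this contradicts the assumed bound if $\alpha$ is a small enough constant. \hfill$\qedsymbol$

\end{document}
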